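# Minimax testing for graph differences without sparsity in high-dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gaussian graphical models of several groups can be compared through their nodewise regression coefficients. Waldorp proposed a Frobenius norm test based on the desparsified lasso, and stated a standard normal limit for sparse graphs whose covariance matrices have bounded variances and a smallest eigenvalue bounded away from zero. We construct a statistic with two stronger properties. (a) It satisfies a Berry–Esseen bound with a universal constant for every number of nodes $p$, every number of groups $q$ and all covariance matrices in the null hypothesis. (b) Under the same conditions on the covariance matrices, and without sparsity, its power is minimax rate optimal. With $n$ observations per group and largest eigenvalue at most $L\le\infty$, the smallest detectable mean squared difference between the graphs is of order
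$$\frac{p}{n\sqrt q}\min\Big\{L,\ 1+\frac{p}{qn},\ n\sqrt q\Big\}.$$
For two groups and an unrestricted largest eigenvalue, the rate changes from $p/n$ to $p^2/n^2$ at $p\asymp n$. The same results hold for equality of precision matrices.

**Keywords and phrases:** differential networks, nodewise regression, minimax separation rate, high-dimensional inference.

## 1. Introduction

Studies of brain connectivity, gene regulation and psychiatric symptoms often estimate one network for each of several groups. Before any single edge is interpreted, one wants to know whether the networks differ at all. The number of nodes $p$ may exceed the number of observations $n$ per group, and unobserved common causes can make the graphs dense and the covariance matrices ill conditioned.

Waldorp (n.d., Theorem 3) considers the hypothesis that the matrices $B_1,\dots,B_q$ of nodewise regression coefficients are equal. He states a standard normal limit for a Frobenius norm statistic built from the desparsified lasso (van de Geer et al., 2014). His assumptions include degrees of order $o(n^{1/3}/\log p)$, bounded variances, and a smallest eigenvalue bounded away from zero. Xia, Cai and Cai (2015) and Zhang et al. (2018) test equality of two precision matrices using their largest estimated differences. They allow degrees $o(n^{1/2}/\log^{3/2}p)$ and assume a bounded spectrum. The regression tests of Charbonnier, Verzelen and Villers (2015) are also designed for sparse models.

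A second line of work compares covariance matrices, which needs no sparsity (Schott, 2007; Li and Chen, 2012). For two groups with bounded spectra, a squared Frobenius distance of order $p/n$ is detectable, and the one-sample lower bound of Cai and Ma (2013) shows that this is optimal. However, the noise in these statistics is of order $\operatorname{tr}(\Sigma^2)/n$, which a single strong factor raises to $p^2/n$. Shu and Zhu (2026) first transform the data, for instance with a regularised pooled covariance matrix, but their result for estimated transformations requires $p^2/n\to0$. Dette and Dörnemann (2020) allow many groups in likelihood ratio tests, which require $p<n$. Moreover, equality of covariance matrices is a smaller null hypothesis than equality of the $B_j$.

We treat the hypothesis $B_1=\dots=B_q$ and obtain two improvements. (a) The normal limit holds, with an error bound, without any condition on sparsity, eigenvalues, $p$ or $q$. (b) Under Waldorp's conditions on the variances and the smallest eigenvalue, and with largest eigenvalue at most $L\le\infty$, the test detects differences at the rate
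$$\rho^2=\frac{p}{n\sqrt q}\min\Big\{L,\ 1+\frac{p}{qn},\ n\sqrt q\Big\},\tag{1}$$
and no test can do better. To our knowledge, this rate is new when $L$ is unbounded, even for equality of two precision matrices.

Our statistic differs from Waldorp's, and we do not use his theorem. Some change is needed for (a), because for fixed $p$ his statistic is bounded below by a constant. Our calibration is the split and studentised inner product of Kim and Ramdas (2024). Ridge weights have been used in tests of means by Chen et al. (2011). The new parts are an unbiased contrast for the nodewise hypothesis, the analysis of its power under ridge weighting, and the matching lower bound.

## 2. Undirected graphical models

Group $j\in\{1,\dots,q\}$ has distribution $N_p(0,\Sigma_j)$ and precision matrix $\Theta_j=\Sigma_j^{-1}$, where $p,q\ge2$. Nodes $s\neq t$ are adjacent when $\Theta_{j,st}\ne0$, that is, when they are dependent given the other nodes (Lauritzen, 1996).

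We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\preceq$ for the positive semidefinite order. The diagonal part of $A$ is $\operatorname{diag}A$. A bar denotes the average over groups.

Let $D_j=\operatorname{diag}\Sigma_j$ and $\Lambda_j=\operatorname{diag}\Theta_j$. Row $s$ of
$$B_j=I-\Lambda_j^{-1}\Theta_j$$
contains the coefficients of the regression of node $s$ on all other nodes. Thus $B_1=B_2$ means that $\Theta_2$ arises from $\Theta_1$ by rescaling rows. By symmetry, the scale factor is constant on each connected component of the graph. Both the components and the factors are unknown.

The hypothesis can nevertheless be written without inverting any covariance matrix. Define
$$F_j=D_j\bar D^{-1},\qquad \Delta_j=\Sigma_j-\bar\Sigma F_j.\tag{2}$$

**Lemma 1** $B_1=\dots=B_q$ if and only if $\Delta_1=\dots=\Delta_q=0$.

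The proofs of this and the following results are collected in Section 6.

## 3. Estimation of graph parameters

By Lemma 1 it is enough to estimate the contrasts $\Delta_j$. We use two assumptions.

**Assumption 1 (True model)** Group $j$ consists of $n_j$ draws from $N_p(0,\Sigma_j)$, with $\Sigma_j$ positive definite, and all draws are independent. We put $n=\min_jn_j$ and $N=qn$.

The null distribution requires only this assumption. Unknown means can be removed by a Helmert transformation, at the cost of one observation per group.

**Assumption 2 (Properties of $\Sigma_j$)** For some $K\in[2,\infty)$ and $L\in[2,\infty]$, every group satisfies
$$\Sigma_j\succeq K^{-1}I,\qquad \max_s\Sigma_{j,ss}\le K,\qquad \|\Sigma_j\|\le L.$$

For $L=\infty$ this is Waldorp's Assumption 2. The test uses neither $K$ nor $L$. We measure the difference between the graphs by
$$d_B^2=\frac1q\sum_j\|B_j-\bar B\|_F^2=\frac1{q^2}\sum_{j<l}\|B_j-B_l\|_F^2 .$$

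**Lemma 2** Under Assumption 2 there is a constant $C$, depending only on $K$, such that
$$q\,d_B^2\le C\sum_j\|\bar\Sigma^{-1/2}\Delta_j\bar\Sigma^{-1/2}\|_F^2 .$$

We may therefore give little weight to directions of large variance without losing the signal.

### 3.1. Contrasts with ridge weights

Fix an integer $k$ with $2\le k\le n/5$ and let $b=\lfloor n/(5k)\rfloor$, so that $n/10\le kb\le n/5$. Divide the data into a pilot sample with $kb$ observations per group and $2k$ batches with $2b$ observations per group. Remaining observations are not used.

Let $\tilde\Sigma$ be the average of $xx^{\mathsf T}$ over all $N_0=qkb$ pilot observations, and put $\lambda=1+p/N$. If $p\le N^2$, define
$$W=(I+\tilde\Sigma/\lambda)^{-1},\qquad \tilde D=\operatorname{diag}\tilde\Sigma .$$
If $p>N^2$, put $W=\tilde D=I$. In both cases let $W_+=W+N^{-1/2}I$.

Within a batch, let $\hat\Sigma_j$ be the average of $xx^{\mathsf T}$ over the first $b$ observations of group $j$. Let $\hat D_j$ be the average of $\operatorname{diag}(xx^{\mathsf T})$ over the other $b$. Write $\hat\Sigma_\bullet$ and $\hat D_\bullet$ for their averages over groups. The batch yields the $p\times pq$ matrix $Z=[Z_1,\dots,Z_q]$ with
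$$Z_j=W^{1/2}\big(\hat\Sigma_j\hat D_\bullet-\hat\Sigma_\bullet\hat D_j\big)\tilde D^{-1}W_+^{1/2}.\tag{3}$$
The two halves of the batch are independent. So, with $J=\bar D\tilde D^{-1}$, the mean of $Z_j$ given the pilot is exactly
$$\mu_j=W^{1/2}\Delta_jJ\,W_+^{1/2}.\tag{4}$$

## 4. Comparing graphs

The null hypothesis is
$$H_0:B_1=\dots=B_q .$$
By Lemma 1 and (4), it holds exactly when $\mu=[\mu_1,\dots,\mu_q]$ is zero, whatever the pilot sample. Let $Z^{(1)},\dots,Z^{(2k)}$ be the matrices (3) of the batches. We use half of them to choose a direction and project the other half on it:
$$Z^*=\frac1k\sum_{i=k+1}^{2k}Z^{(i)},\qquad Y_i=\langle Z^{(i)},Z^*\rangle\quad(i\le k).$$
The test statistic is
$$T=\frac{\hat y}{\sqrt{\hat v}},\qquad \hat y=\frac1k\sum_{i=1}^kY_i,\qquad \hat v=\frac1{k^2}\sum_{i=1}^k(Y_i-\hat y)^2,\tag{5}$$
and we reject for large values of $T$.

**Theorem 3** Suppose Assumption 1 holds.

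(i) There is a universal constant $C$ such that, under $H_0$,
$$\sup_{t\in\mathbb R}\big|\mathbb P[T\le t]-\Phi(t)\big|\le C/\sqrt k,$$
where $\Phi$ is the standard normal distribution function.

(ii) Suppose also that Assumption 2 holds and $k\le\sqrt n$. For every $z>0$ and $\epsilon\in(0,1)$ there is a constant $C_0=C_0(K,z,\epsilon)$ such that, with $\rho^2$ as in (1),
$$n\ge C_0\quad\text{and}\quad d_B^2\ge C_0\rho^2\qquad\text{imply}\qquad \mathbb P[T>z]\ge1-\epsilon .$$
For $k>\sqrt n$ the same holds with $Lp/(n\sqrt q)$ in place of $\rho^2$.

The choice $k=\lfloor\sqrt n\rfloor$ gives the rate (1) and a calibration error $O(n^{-1/4})$. The choice $k=\lfloor n/5\rfloor$ gives a calibration error $O(n^{-1/2})$, and still attains (1) when $L$ is bounded. The next theorem shows that (1) cannot be improved.

**Theorem 4** Suppose Assumption 1 holds with $n_1=\dots=n_q=n$. For every $\epsilon\in(0,1)$ there is a constant $c_0>0$, depending only on $\epsilon$, such that every test $\varphi$ satisfies
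$$\sup_{H_0}\mathbb E\varphi+\sup_{d_B^2\ge c_0\rho^2}\mathbb E(1-\varphi)\ge1-\epsilon .$$
Both suprema are over covariance matrices that satisfy Assumption 2. With $p/(n\sqrt q)$ in place of $\rho^2$, the bound holds even for graphs of degree at most one and spectra in $[1/2,3/2]$.

Hence $\rho^2$ is the minimax separation rate in $(n,p,q,L)$, without logarithmic factors, once $n$ exceeds a constant. The hypothesis of equal precision matrices is covered by a simpler version of the statistic.

**Corollary 5** Replace $\hat D_j$ and $\tilde D$ by $I$ in (3). Then Theorems 3 and 4 hold for $H_0:\Theta_1=\dots=\Theta_q$, with $d_\Theta^2=q^{-1}\sum_j\|\Theta_j-\bar\Theta\|_F^2$ in place of $d_B^2$.

## 5. Examples

Table 1 shows the regimes of (1). The largest eigenvalue has no effect on the rate as long as $p$ is at most the total sample size. In that regime, and whenever $L$ is bounded, the last part of Theorem 4 shows that sparsity cannot improve the rate either.

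TABLE 1. *Order of the minimax separation rate.*

| | $p\le qn$ | $qn\le p\le q^{3/2}n^2$ | $p\ge q^{3/2}n^2$ |
|---|---|---|---|
| $L$ bounded | $p/(n\sqrt q)$ | $p/(n\sqrt q)$ | $p/(n\sqrt q)$ |
| $L=\infty$ | $p/(n\sqrt q)$ | $p^2/(q^{3/2}n^2)$ | $p$ |

For a concrete case, take $q=2$, $p\asymp n$ and the equicorrelation matrix $\Sigma_1=(I+\mathbf 1\mathbf 1^{\mathsf T})/2$. Its graph is complete and its largest eigenvalue is of order $p$, so the guarantees for lasso based tests do not apply. The condition $\operatorname{tr}(\Sigma_1^4)=o(\operatorname{tr}^2(\Sigma_1^2))$ of Li and Chen (2012) fails, and their estimate of $\|\Sigma_1-\Sigma_2\|_F^2$ has null standard deviation of order $p$. The statistic $T$ is asymptotically standard normal under $H_0$. It detects every $\Sigma_2$ that satisfies Assumption 2 and for which $\|B_1-B_2\|_F$ exceeds a sufficiently large constant.

## 6. Proofs

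Up to the end of the proof of Theorem 3, $C$ denotes constants that depend only on $K$ and $\epsilon$. After that, $C$ is universal. Auxiliary symbols are local to each proof. Assumption 2 implies that the diagonal entries of $\Sigma_j$, $\Theta_j$, $\bar\Sigma$ and $\bar\Sigma^{-1}$ lie in $[1/K,K]$. For $y\sim N(0,S)$ and $A,A'\succeq0$, Isserlis' formula gives
$$\mathbb E[(y^{\mathsf T}Ay)(y^{\mathsf T}A'y)]\le3\operatorname{tr}(AS)\operatorname{tr}(A'S).\tag{6}$$

**Proof (Lemma 1)** Put $\Gamma_j=\Sigma_jD_j^{-1}$. Dividing each column of $(I-B_j)^{-1}=\Sigma_j\Lambda_j$ by its diagonal entry gives $\Gamma_j$. Dividing each row of $\Gamma_j^{-1}=D_j\Theta_j$ by its diagonal entry gives $I-B_j$. So $B_j$ and $\Gamma_j$ determine each other. If all $\Gamma_j$ equal $\Gamma$, then $\bar\Sigma=\Gamma\bar D$ and all $\Delta_j$ vanish. Conversely, $\Delta_j=0$ gives $\Gamma_j=\bar\Sigma\bar D^{-1}$. □

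**Proof (Lemma 2)** Fix a group and drop its index. Put $H=\bar\Sigma^{-1}$, $S=H^{1/2}\Sigma H^{1/2}$ and
$$G=H^{1/2}\Delta H^{1/2}=S-H^{-1/2}FH^{1/2}.$$

We first bound the number $r$ of eigenvalues of $S$ below $c=1/(2K^2)$, by a triangularisation argument as in Kahan (1975). The eigenvalues of $H^{-1/2}FH^{1/2}$ are real and at least $2c$. In some orthonormal basis this matrix is therefore upper triangular, with diagonal part $\Gamma\succeq2cI$. In that basis the symmetric matrix $S-\Gamma$ agrees with $G$ on and below the diagonal, so $\|S-\Gamma\|_F^2\le2\|G\|_F^2$. A unit eigenvector $v$ of $S$ with eigenvalue below $c$ has $v^{\mathsf T}(\Gamma-S)v\ge c$. Hence $rc^2\le2\|G\|_F^2$.

Next consider
$$A=H-F\Theta=H\Delta\Theta=H^{1/2}GS^{-1}H^{1/2},$$
which satisfies $\|A\|\le K+K^3$. Let $\mathcal E$ be the span of the other $p-r$ eigenvectors of $S$, and let $\Pi$ be the orthogonal projection on $H^{-1/2}\mathcal E$. Then $\|S^{-1}H^{1/2}\Pi\|\le\sqrt K/c$, and
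$$\|A\|_F^2=\|A\Pi\|_F^2+\|A(I-\Pi)\|_F^2\le\frac{K^2}{c^2}\|G\|_F^2+r\|A\|^2\le C\|G\|_F^2.\tag{7}$$

Finally let $B_*=I-(\operatorname{diag}H)^{-1}H$, which is the same for all groups. Since $\operatorname{diag}A=\operatorname{diag}H-F\Lambda$,
$$(\operatorname{diag}H)(B-B_*)=A-(\operatorname{diag}A)(I-B).$$
As $\|I-B\|\le K^2$, we obtain $\|B-B_*\|_F\le C\|G\|_F$. Square this, sum over groups, and use $\sum_j\|B_j-\bar B\|_F^2\le\sum_j\|B_j-B_*\|_F^2$. □

**Proof (Theorem 3(i))** We use two published results.

- A polynomial $Y$ of degree at most $d$ in Gaussian variables satisfies $(\mathbb E|Y|^3)^{1/3}\le2^{d/2}(\mathbb EY^2)^{1/2}$ (Janson, 1997, chap. 5).
- If $Y_1,\dots,Y_k$ are i.i.d. with mean zero and variance $\sigma^2>0$, the Kolmogorov distance between the Student statistic (5) and $N(0,1)$ is at most a universal constant times $\mathbb E|Y_1|^3/(\sigma^3\sqrt k)$ (Bentkus and Götze, 1996).

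Condition on the pilot, and let $\Omega$ be the covariance matrix of the vectorised $Z$. Since $Z$ is a nonconstant polynomial in observations that have a density, $\Omega\ne0$. The polynomials $\langle Z^*,\Omega Z^*\rangle$ and $(Y_1-Y_2)^2$ have expectations at least $\|\Omega\|_F^2/k$, so they are nonzero almost surely. In particular, $T$ is well defined, whether or not $H_0$ holds.

Now condition also on $Z^*$. Under $H_0$ the $Y_i$ are i.i.d. with mean zero and variance $\sigma^2=\langle Z^*,\Omega Z^*\rangle>0$. Each is a polynomial of degree at most four in Gaussian variables, so $\mathbb E|Y_1|^3\le64\sigma^3$. The bound follows conditionally, and then by integration. □

We prepare the proof of part (ii) with two lemmas. Let $\kappa=\min(L,\lambda)$ if $k\le\sqrt n$ and $p\le N^2$, and let $\kappa=L$ otherwise. Put
$$\gamma^2=\kappa p,\qquad \tau_j=\|\mu_j\|_F,\qquad \tau^2=\sum_j\tau_j^2 .$$
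We have $\operatorname{tr}\Sigma_j\le Kp$ and $N\lambda\ge p$. Also $b\ge\sqrt n/10$ if $k\le\sqrt n$, and $\|\Sigma_j\|_F^2\le K\gamma^2$ if $\kappa=L$. In all cases it follows that
$$\|\Sigma_j\|\le KN\kappa,\qquad \|\Sigma_j\|_F\le K\sqrt N\gamma,\qquad \|\Sigma_j\|_F\le10K\sqrt q\,b\gamma,\tag{8}$$
and the same bounds hold for $\bar\Sigma$.

**Lemma 6** Suppose Assumptions 1 and 2 hold and $n\ge C$. With probability at least $1-\epsilon/2$ the pilot satisfies

(a) $\|\tilde D^{-1}\|\le C$ and $\|W^{-1}\|\le CN$;

(b) $\|W^{1/2}\bar\Sigma\|_F\le C\gamma$ and $\max_j\|\Sigma_j(J-I)\|_F\le C\gamma$;

(c) $q\,d_B^2\le C\tau^2$.

**Proof** If $p>N^2$, then $W=I$, $J=\bar D$ and $\kappa=L$. Parts (a) and (b) are immediate, and (c) follows from Lemma 2 and $\tau_j\ge\|\Delta_j\|_F/K$. So let $p\le N^2$. We discard four events, each of which has probability at most $\epsilon/8$ when the constants are large.

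Each $\tilde D_{ss}$ has mean $\bar D_{ss}$ and is an average of $N_0\ge N/10$ independent $\chi^2_1$ variables with scales in $[1/K,K]$. By Bernstein's inequality and a union bound, $I/2\preceq J\preceq2I$ except with probability $2N^2e^{-N/C}$. This gives (a), because $\|W^{-1}\|\le1+2Kp/\lambda$.

Put $E=J^{-1}-I$. Then $\mathbb E\|E\|_F^2\le Cp/N$, so by Markov's inequality we may assume $\|E\|_F^2\le Cp/N$. Since $\|J-I\|_F\le2\|E\|_F$, (8) gives
$$\|\Sigma_j(J-I)\|_F^2=\sum_s(\Sigma_j^2)_{ss}(J_{ss}-1)^2\le K\|\Sigma_j\|\,\|J-I\|_F^2\le C\gamma^2 .$$
Apply Lemma 8 of the Appendix to the pilot observations divided by $\sqrt{\lambda N_0}$. Their covariance matrices have trace at most $10K$ and sum to $\bar\Sigma/\lambda$. Hence
$$\mathbb E\operatorname{tr}(W\bar\Sigma^2)\le(1+30K)\lambda\operatorname{tr}\bar\Sigma\le C\lambda p.$$
Also $\operatorname{tr}(W\bar\Sigma^2)\le KLp$ always. Markov's inequality completes (b).

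For (c), let $H=\bar\Sigma^{-1}$, $G_j=H^{1/2}\Delta_jH^{1/2}$, $M_j=H\Delta_jH$ and $g^2=\sum_j\|G_j\|_F^2$. We have
$$\|G_j\|_F^2=\big\langle W^{1/2}\Delta_jJW^{1/2},\ W^{-1/2}M_jJ^{-1}W^{-1/2}\big\rangle .$$
The first factor has Frobenius norm at most $\tau_j$, since $W\preceq W_+$. Moreover $\operatorname{tr}(E\tilde\Sigma E)\le2K\|E\|_F^2\le C\lambda$, so
$$J^{-1}W^{-1}J^{-1}\preceq4I+2\tilde\Sigma/\lambda+2E\tilde\Sigma E/\lambda\preceq CW^{-1}.$$
With $\Gamma=H^{1/2}W^{-1}H^{1/2}$, the Cauchy–Schwarz inequality yields
$$g^4\le C\tau^2\sum_j\operatorname{tr}(\Gamma G_j\Gamma G_j^{\mathsf T}).\tag{9}$$

Here $\Gamma=H+(\lambda N_0)^{-1}\sum_iy_iy_i^{\mathsf T}$ with independent $y_i\sim N(0,S_i)$, where $\operatorname{tr}S_i\le K^2p$ and $\sum_iS_i=N_0I$. Thus $\mathbb E\Gamma\preceq(K+1)I$. For any fixed $G$, independence and (6) give
$$\begin{aligned}\mathbb E\operatorname{tr}(\Gamma G\Gamma G^{\mathsf T})&\le(K+1)^2\|G\|_F^2+\frac1{\lambda^2N_0^2}\sum_i\mathbb E\big[\|y_i\|^2\|Gy_i\|^2\big]\\&\le\Big((K+1)^2+\frac{3K^2p}{\lambda^2N_0}\Big)\|G\|_F^2\le C\|G\|_F^2 .\end{aligned}$$
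By Markov's inequality we may assume that the sum in (9) is at most $Cg^2$. Then $g^2\le C\tau^2$, and Lemma 2 gives (c). □

**Lemma 7** If the pilot satisfies (a) and (b) of Lemma 6, then
$$\|\Omega\|_F\le\frac Cb\big(\sqrt q\,\gamma^2+\sqrt n\,\gamma\tau+\sqrt n\,\tau^2\big).$$

**Proof** All expectations are conditional on the pilot. Put $\tilde F_j=F_jJ$. The matrices $J$, $\tilde F_j$, $W$ and $W_+$ have norm at most $C$, and $\|W_+^{-1}\|\le\sqrt N$. From (2),
$$\Sigma_j=\bar\Sigma\tilde F_j+\Delta_jJ-\Sigma_j(J-I).\tag{10}$$
Together with (b), this gives
$$\|W^{1/2}\Sigma_j\|_F\le C\gamma+N^{1/4}\tau_j,\qquad \|W^{1/2}\Sigma_jW_+^{1/2}\|_F\le C\gamma+\tau_j.\tag{11}$$
Expanding $W_+=W+N^{-1/2}I$ shows that
$$\|W_+^{1/2}\Sigma_jW_+^{1/2}\|_F^2\le2\|W^{1/2}\Sigma_jW_+^{1/2}\|_F^2+\|\Sigma_j\|_F^2/N .$$
Also $\|J\Sigma_jJ-\Sigma_j\|_F\le C\gamma$ by (b). With $A_j=W^{1/2}\Sigma_jW^{1/2}$, we conclude from (8) and (11) that
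$$\|A_j\|_F+\|W_+^{1/2}J\Sigma_jJW_+^{1/2}\|_F\le C(\gamma+\tau_j).\tag{12}$$
Multiply (10) by $W^{1/2}$ on the right, and use (11) and $\|W^{-1}\|\le CN$. This gives $\|\bar\Sigma\tilde F_jW^{1/2}\|_F\le C(\gamma+\sqrt N\tau_j)$, and so
$$\|\bar\Sigma^{1/2}\tilde F_jW_+\tilde F_j\bar\Sigma^{1/2}\|_F\le\|W^{1/2}\tilde F_j\bar\Sigma\tilde F_jW^{1/2}\|_F+\frac{C\|\bar\Sigma\|_F}{\sqrt N}\le C(\gamma+\sqrt N\tau_j).\tag{13}$$

Now let $\Xi_j=\hat\Sigma_j-\Sigma_j$ and $U_j=(\hat D_j-D_j)\tilde D^{-1}$. These $2q$ matrices are independent and centred, and
$$Z_j-\mu_j=W^{1/2}\big[\Xi_j(J+\bar U)-\bar\Xi(\tilde F_j+U_j)+\Sigma_j\bar U-\bar\Sigma U_j\big]W_+^{1/2}.$$
Let $\Omega_1,\dots,\Omega_4$ be the covariance matrices of the four terms, each taken jointly over $j$. Then $\Omega\preceq4\sum_i\Omega_i$. The Frobenius norm is monotone on positive semidefinite matrices, so it suffices to bound each $\|\Omega_i\|_F$.

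The diagonal entries of $U_j$ have variance at most $C/b$, and those of $\bar U$ have variance at most $C/(qb)$. An entrywise bound and (8) give
$$\|\mathbb E[\bar U\Sigma_j\bar U]\|_F\le C\gamma,\qquad \|\mathbb E[U_j\bar\Sigma U_j]\|_F\le C\sqrt q\,\gamma.\tag{14}$$
For any matrix $M$, the variance of $\operatorname{tr}(M\Xi_j)$ is at most $2\|\Sigma_j^{1/2}M\Sigma_j^{1/2}\|_F^2/b$. So for $Q$ independent of $\Xi_j$,
$$\operatorname{Cov}(W^{1/2}\Xi_jQ)\preceq\frac2b\,A_j\otimes\mathbb E[Q^{\mathsf T}\Sigma_jQ].\tag{15}$$

*First term.* Its $q$ blocks are uncorrelated. By (12), (14) and (15),
$$\|\Omega_1\|_F\le\frac Cb\Big(\sum_j(\gamma+\tau_j)^4\Big)^{1/2}\le\frac Cb(\sqrt q\,\gamma^2+\tau^2).$$

*Second term.* Up to sign it is $W^{1/2}\bar\Xi Q$, where $Q$ is the $p\times pq$ matrix with blocks $(\tilde F_j+U_j)W_+^{1/2}$. Put $R_l=\mathbb E[Q^{\mathsf T}\Sigma_lQ]\succeq0$. By (15), $\Omega_2\preceq2(q^2b)^{-1}\sum_lA_l\otimes R_l$. Because $\langle R_l,R_{l'}\rangle\ge0$,
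$$\Big\|\sum_lA_l\otimes R_l\Big\|_F^2=\sum_{l,l'}\langle A_l,A_{l'}\rangle\langle R_l,R_{l'}\rangle\le q^2\max_l\|A_l\|_F^2\,\big\|\mathbb E[Q^{\mathsf T}\bar\Sigma Q]\big\|_F^2 .$$
The matrix $\mathbb E[Q^{\mathsf T}\bar\Sigma Q]$ is the sum of $(\mathbb EQ)^{\mathsf T}\bar\Sigma(\mathbb EQ)$ and a block diagonal matrix. The latter has Frobenius norm at most $Cq\gamma$ by (14). By (13), the former has Frobenius norm
$$\Big\|\sum_j\bar\Sigma^{1/2}\tilde F_jW_+\tilde F_j\bar\Sigma^{1/2}\Big\|_F\le Cq(\gamma+\sqrt n\,\tau).$$
Hence $\|\Omega_2\|_F\le Cb^{-1}(\gamma+\tau)(\gamma+\sqrt n\,\tau)$.

*Third term.* By (11),
$$\|\Omega_3\|_F\le\operatorname{tr}\Omega_3\le\frac C{qb}\sum_j\|W^{1/2}\Sigma_j\|_F^2\le\frac Cb(\gamma^2+\sqrt n\,\tau^2).$$

*Fourth term.* Its blocks are independent, and the covariance matrix of each has trace at most $C\|W^{1/2}\bar\Sigma\|_F^2/b$. Hence $\|\Omega_4\|_F\le C\sqrt q\,\gamma^2/b$. □

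**Proof (Theorem 3(ii))** Row $s$ of $B_j$ has squared norm at most $(\Theta_j^2)_{ss}/\Theta_{j,ss}^2\le K^2$, so $d_B^2\le K^2p$. Take $C_0>K^2$. If $k\le\sqrt n$, the condition $d_B^2\ge C_0\rho^2$ then forces $\min(L,\lambda)<n\sqrt q$. If in addition $p>N^2$, then $\lambda>n\sqrt q$, so this minimum is $L$. In every case, including $k>\sqrt n$, the assumption therefore gives $d_B^2\ge C_0\gamma^2/(n\sqrt q)$.

Condition on a pilot that satisfies Lemma 6. Then $\tau^2\ge C_0\sqrt q\,\gamma^2/(Cn)$. By Lemma 7 and $kb\ge n/10$,
$$\delta:=\frac{\|\Omega\|_F}{k\tau^2}\le C\Big(\frac{\sqrt q\,\gamma^2}{n\tau^2}+\frac{\gamma}{\sqrt n\,\tau}+\frac1{\sqrt n}\Big)\le\frac C{\sqrt{C_0}}.$$
The variable $\hat y$ is the inner product of two independent vectors with mean $\mu$ and covariance $\Omega/k$. So $\mathbb E\hat y=\tau^2$, and
$$\operatorname{Var}\hat y=\frac{2\langle\mu,\Omega\mu\rangle}k+\frac{\|\Omega\|_F^2}{k^2}\le(2\delta+\delta^2)\tau^4,\qquad \mathbb E\hat v\le\frac{\mathbb E\langle Z^*,\Omega Z^*\rangle}k\le(\delta+\delta^2)\tau^4 .$$
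The inequalities of Chebyshev and Markov give
$$\mathbb P[T\le z]\le\mathbb P[\hat y\le\tau^2/2]+\mathbb P[z\sqrt{\hat v}\ge\tau^2/2]\le4(1+z^2)(2\delta+\delta^2).$$
This is at most $\epsilon/2$ for large $C_0$. □

**Proof (Theorem 4)** We give priors on the null and the alternative whose mixture distributions are close in total variation. Only the first $q_1=\lfloor q/2\rfloor$ groups are perturbed. Note that $q_1(q-q_1)\ge2q^2/9$.

*Step 1: graphs of degree one.* We use random matchings, as Daskalakis, Dikkala and Kamath (2019) do for Ising models. Let $h=\lfloor p/2\rfloor$ and $\theta^2=\epsilon/(4n\sqrt q)$. Under the null, all $\Sigma_j=I$. Under the alternative, for $j\le q_1$,
$$\Sigma_j=I+M_j,\qquad M_j=\theta\begin{pmatrix}0&\Pi_j\\ \Pi_j^{\mathsf T}&0\end{pmatrix},$$
where the $\Pi_j$ are independent uniform signed permutation matrices of size $h$. An isolated node is added if $p$ is odd. The spectra lie in $[1/2,3/2]$ and $B_j=M_j$, so $d_B^2\ge p\theta^2/9$.

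Under $N(0,I)$, the product of the likelihood ratios of $N(0,I+M)$ and $N(0,I+M')$ has mean $\det(I-MM')^{-1/2}$. The chi-square divergence of the mixture from the null thus satisfies
$$1+\chi^2=\big[\mathbb E\det(I-\theta^2\Pi)^{-n}\big]^{q_1},$$
with $\Pi$ a uniform signed permutation matrix. A cycle of length $\ell$ contributes a factor $1\pm\theta^{2\ell}$ to the determinant, and the signs of the cycles are independent and uniform. If $c_\ell$ is the number of cycles of length $\ell$, the expectation equals $\mathbb E\prod_\ell w_\ell^{c_\ell}$, where
$$w_\ell=\tfrac12\big[(1-\theta^{2\ell})^{-n}+(1+\theta^{2\ell})^{-n}\big],\qquad 0\le w_\ell-1\le\sum_{i\ge1}(n\theta^{2\ell})^{2i}\le2n^2\theta^{4\ell}.$$
Cycle counts satisfy $\mathbb E\prod_\ell\binom{c_\ell}{i_\ell}\le\prod_\ell\ell^{-i_\ell}/i_\ell!$ for all nonnegative integers $i_\ell$ (Arratia, Barbour and Tavaré, 2003, Lemma 1.1). Expanding in powers of $w_\ell-1$ gives
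$$\mathbb E\prod_\ell w_\ell^{c_\ell}\le\exp\Big(\sum_\ell\frac{w_\ell-1}{\ell}\Big)\le e^{4n^2\theta^4}.$$
So $\chi^2\le e^{\epsilon^2/8}-1$, and the total variation distance is below $\epsilon$. This proves the last assertion.

*Step 2: latent factors.* Let $\kappa_*$ be the minimum in (1). We will choose a constant $C_1\ge10^6$ and then a constant $\kappa_0\ge34$, both depending only on $\epsilon$. Step 1 covers $\kappa_*\le\kappa_0$, so assume $\kappa_*>\kappa_0$. Put
$$m=\lceil16p/\kappa_*\rceil,\qquad r=\lceil C_1mn\sqrt q\rceil,\qquad \eta=\sqrt{p/r},\qquad \omega=p/\sqrt r .$$
From $p/N\ge\kappa_*/2$ and $\kappa_*\le n\sqrt q\le N$ we get
$$8\kappa_0\le8N\le m\le17p/\kappa_*\le p/2,\qquad p\le m^2,\qquad \eta\le\frac1{4000},\qquad \omega^2\ge\frac{\rho^2}{34C_1}.\tag{16}$$
Let $U\in\mathbb R^{p\times m}$ and $V_j\in\mathbb R^{p\times r}$ have independent standard normal entries, and define
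$$\Sigma_0=2I+UU^{\mathsf T}/m,\qquad E_j=V_jV_j^{\mathsf T}/r-I.$$
Under the null, all groups have covariance $\Sigma_0$. Under the alternative, the groups $j\le q_1$ have covariance $\Sigma_j=\Sigma_0+E_j\succeq I$ instead. We will check Assumption 2 for the halved matrices. This suffices, since halving changes neither the $B_j$ nor total variation distances.

*The mixtures are close.* The $n\times p$ data matrix of a perturbed group can be written as
$$X_j=\xi_j+F_jU^{\mathsf T}/\sqrt m+G_jV_j^{\mathsf T}/\sqrt r,$$
where now $\xi_j$, $F_j$ and $G_j$ are independent standard Gaussian matrices. For an unperturbed group, $X_j=\sqrt2\,\xi_j+F_jU^{\mathsf T}/\sqrt m$. Stack the $F_j$ into $F\in\mathbb R^{N\times m}$. Condition on $F$ and the $G_j$, and integrate out $U$ and the $V_j$, as in dual probabilistic principal component analysis (Lawrence, 2005). The $p$ columns of the stacked data are then i.i.d. with distribution
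$$N\big(0,\ 2I_N+(FF^{\mathsf T}+m\Xi)/m\big).$$
Under the null, $\Xi=0$. Under the alternative, $\Xi$ is block diagonal, with blocks $G_jG_j^{\mathsf T}/r-I_n$ for $j\le q_1$ and zero blocks otherwise. So both mixtures arise from $FF^{\mathsf T}+m\Xi$ through the same Markov kernel. By Lemma 9 of the Appendix, their distance is at most $C/C_1$. We choose $C_1$ so that this is at most $\epsilon/2$.

*Assumption 2 holds.* For $a\le a'$, the singular values of an $a\times a'$ standard Gaussian matrix lie within $\sqrt a+t$ of $\sqrt{a'}$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). Also $\mathbb P[\chi_m^2>3m/2]\le e^{-m/32}$. So, except with probability $2qe^{-p/2}+pe^{-m/32}$,
$$\|U\|^2\le9p,\qquad \max_s(UU^{\mathsf T})_{ss}\le3m/2,\qquad \max_{j\le q_1}\|E_j\|\le5\eta.\tag{17}$$
On this event the halved matrices have smallest eigenvalue at least $1/2$, variances at most $2$, and norm at most $5/4+9\kappa_*/32\le L$.

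*The alternative is separated.* Define $\Theta_0$, $\Lambda_0$ and $B_0$ from $\Sigma_0$, and fix $j\le q_1$. We have
$$\Theta_j-\Theta_0=\Lambda_j(B_0-B_j)+(\Lambda_j-\Lambda_0)(I-B_0),$$
$$\Theta_0-\Theta_j=\Theta_0E_j\Theta_0-\Theta_0E_j\Theta_jE_j\Theta_0 .$$
On (17), $\|\Lambda_j\|\le1$ and $\|I-B_0\|\le2$, and the last term above has Frobenius norm at most $\sqrt p\,\|E_j\|^2/4\le7\eta\omega$. Therefore
$$\|B_j-B_0\|_F\ge\|\Theta_0E_j\Theta_0\|_F-2\|\operatorname{diag}(\Theta_0E_j\Theta_0)\|_F-21\eta\omega.\tag{18}$$

Condition on $U$ only. Let $\Pi$ project on the orthogonal complement of its columns, which has dimension $p'\ge p/2$. Since $\Pi\Theta_0=\Pi/2$, the first term in (18) is at least $\|\Pi E_j\Pi\|_F/4$. In an orthonormal basis of the complement, the squared off-diagonal entries of $\Pi E_j\Pi$ have mean $1/r$ and second moment at most $9/r^2$. Two of them are independent if they share no index. Their sum thus has mean $p'(p'-1)/r\ge\omega^2/8$ and variance at most $Cp^3/r^2$. By Chebyshev's inequality, the first term in (18) is at least $\omega/16$ except with probability $C/p$.

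Further,
$$\mathbb E\|\operatorname{diag}(\Theta_0E_j\Theta_0)\|_F^2=\frac2r\sum_s\big[(\Theta_0^2)_{ss}\big]^2\le\frac{\omega^2}p,$$
so this norm is at most $\omega/1000$ except with probability $C/p$. By Markov's inequality, both bounds hold for at least half of the perturbed groups, except with probability $C/p$. On (17), these groups have $\|B_j-B_0\|_F\ge\omega/20$. Hence $d_B^2\ge\omega^2/3600\ge c_0\rho^2$.

By (16), the exceptional probabilities add up to at most $\epsilon/4$ under each prior when $\kappa_0$ is large. The sum of the two maximal errors of any test is then at least $1-\epsilon/2-2\cdot\epsilon/4$. □

**Proof (Corollary 5)** Repeat the proof of Theorem 3 with $F_j=\tilde F_j=J=I$, $U_j=0$ and $\Delta_j=\Sigma_j-\bar\Sigma$. The Bernstein bound in Lemma 6 still gives $\operatorname{tr}\tilde\Sigma\le2Kp$. Inequality (7) now bounds $\|\bar\Sigma^{-1}-\Theta_j\|_F$, which yields Lemma 2 for $d_\Theta$. Also $d_\Theta^2\le K^2p$.

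For the lower bound, both null priors have equal precision matrices. In Step 1, $\|\Theta_j-I\|_F\ge\frac23\|M_j\|_F$. In Step 2, the separated groups have $\|\Theta_j-\Theta_0\|_F\ge\omega/16-7\eta\omega\ge\omega/20$. □

## 7. Discussion

Equality of nodewise regression coefficients can be tested without estimating those coefficients. This removes sparsity and eigenvalue conditions from the null distribution, and with ridge weights it gives the minimax rate (1). The lower bound identifies what makes ill conditioned problems harder: latent factors that outnumber the observations can hide a difference between the graphs.

Several questions remain. The optimality is up to constants, which sample splitting inflates, and we have not studied finite sample behaviour by simulation. The upper and lower bounds match when the group sizes are comparable, and we have not treated strongly unbalanced designs optimally. Finally, the graphs in Step 2 of the lower bound are dense. We do not determine the rate for sparse graphs when both $L$ and $p/N$ are unbounded. It lies between $p/(n\sqrt q)$ and $\rho^2$.

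## Appendix

### The expected ridge weight

The following bound allows different covariance matrices. Related bounds for identically distributed observations appear in Mourtada and Rosasco (2022).

**Lemma 8** Let $z_i\sim N(0,S_i)$ be finitely many independent vectors with $S_i$ positive definite and $\operatorname{tr}S_i\le a$. With $c=1/(1+3a)$,
$$\mathbb E\Big(I+\sum_iz_iz_i^{\mathsf T}\Big)^{-1}\preceq\Big(I+c\sum_iS_i\Big)^{-1}.$$

**Proof** Fix $A\succeq I$, and let $z\sim N(0,S)$ be one of the vectors. For $w\neq0$, the Cauchy–Schwarz inequality and (6) give
$$\mathbb E\frac{(w^{\mathsf T}z)^2}{1+z^{\mathsf T}A^{-1}z}\ge\frac{(w^{\mathsf T}Sw)^2}{\mathbb E[(w^{\mathsf T}z)^2(1+\|z\|^2)]}\ge c\,w^{\mathsf T}Sw .$$
By the Sherman–Morrison formula,
$$\mathbb E(A+zz^{\mathsf T})^{-1}\preceq A^{-1}-cA^{-1}SA^{-1}\preceq(A+cS)^{-1}.$$
Replace $z_iz_i^{\mathsf T}$ by $cS_i$ one index at a time, conditioning on the remaining vectors. □

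### Perturbing a Wishart matrix

The proof below is an interpolation of Stein kernel type (see, e.g., Ledoux, Nourdin and Peccati, 2015). Both derivatives are placed on the Wishart density, so no normal approximation of the Wishart matrix is needed.

**Lemma 9** Let $N=qn\ge2$, $m\ge8N$, $r\ge n$ and $q_1\le q$. Let $F\in\mathbb R^{N\times m}$ and $G_1,\dots,G_{q_1}\in\mathbb R^{n\times r}$ have independent standard normal entries. Put $A=FF^{\mathsf T}$ and $S_j=G_jG_j^{\mathsf T}/r$. Let $\Xi$ be the $N\times N$ block diagonal matrix with blocks $S_j-I_n$ for $j\le q_1$ and zero blocks otherwise. Then, for a universal constant $C$,
$$d_{\mathrm{TV}}(A,\ A+m\Xi)\le C\,mn\sqrt q/r .$$

**Proof** Let $\nu=m-N-1$, so that $\nu\ge\max(m/2,13)$, and put $P=\nu A^{-1}$. The mean of the inverse Wishart distribution gives $\mathbb EP=I$. By Halko, Martinsson and Tropp (2011, Proposition 10.4), for $m-N\ge4$ and $t\ge1$,
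$$\mathbb P\Big[\|A^{-1}\|^{1/2}\ge\frac{e\sqrt m}{m-N+1}\,t\Big]\le t^{-(m-N+1)}.$$
Since $m-N+1\ge15$, it follows that $\mathbb E\|P\|^6\le C$.

*Interpolation.* The density $f$ of $A$ is proportional to $\det(A)^{\nu/2}e^{-\operatorname{tr}A/2}$ on the positive definite cone. Extended by zero, it is twice continuously differentiable on the symmetric matrices, with exponentially decaying derivatives. For measurable $\phi$ with values in $[0,1]$, the function $\Psi(M)=\mathbb E\phi(A+M)$ therefore has two bounded continuous derivatives. Differentiating $f$ gives, for symmetric $U$,
$$\Psi''(M)[U,U]=\mathbb E\big[\phi(A+M)\mathcal H(U)\big],\qquad \mathcal H(U)=\tfrac14\big[\operatorname{tr}((P-I)U)\big]^2-\tfrac1{2\nu}\operatorname{tr}(PUPU).$$
Taking $\phi=1$ shows that $\mathbb E\mathcal H(U)=0$ for every fixed $U$.

Let $x=(x_\alpha)$ list the entries of the $G_j$. Then $\sum_\alpha(x_\alpha\partial_\alpha-\partial_\alpha^2)\Xi=2\Xi$. Apply the Gaussian identity $\mathbb E\sum_\alpha(x_\alpha\partial_\alpha-\partial_\alpha^2)u=0$ to $u=\Psi(tm\Xi)$. This yields
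$$\frac d{dt}\mathbb E\Psi(tm\Xi)=\frac{tm^2}2\sum_\alpha\mathbb E\,\Psi''(tm\Xi)[\partial_\alpha\Xi,\partial_\alpha\Xi].$$
Here $\partial_\alpha\Xi=(eg^{\mathsf T}+ge^{\mathsf T})/r$, where $g$ is a column of some $G_j$ placed in block $j$, and $e$ is a coordinate vector of that block. We have
$$\mathcal H(eg^{\mathsf T}+ge^{\mathsf T})=(e^{\mathsf T}(P-I)g)^2-\nu^{-1}\big[(e^{\mathsf T}Pg)^2+(e^{\mathsf T}Pe)(g^{\mathsf T}Pg)\big].$$
Let $P_j$ be the $j$th diagonal block of $P$. Summing over $e$, $g$ and $j$ gives $\sum_\alpha\mathcal H(\partial_\alpha\Xi)=Q/r$, where
$$Q=\sum_{j\le q_1}\operatorname{tr}\Big(S_j\big[(P_j-I)^2-\nu^{-1}(P_j^2+P_j\operatorname{tr}P_j)\big]\Big).$$
Integrating over $t\in[0,1]$ and taking the supremum over $\phi$, we obtain
$$d_{\mathrm{TV}}(A,\ A+m\Xi)\le\frac{m^2}{4r}\,\mathbb E|Q|.\tag{19}$$

*The size of $Q$.* Given the $G_j$, the variable $Q$ has mean zero. Let $u$ be a polynomial of degree at most two in $P$, with symmetric gradient $\nabla_Pu$. Then $\nabla_Fu=-2\nu A^{-1}(\nabla_Pu)A^{-1}F$. The Gaussian Poincaré inequality gives
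$$\operatorname{Var}u\le\mathbb E\|\nabla_Fu\|_F^2\le\frac4\nu\,\mathbb E\big[\|P\|^3\|\nabla_Pu\|_F^2\big].\tag{20}$$
It applies because $u$ and $\nabla_Fu$ are square integrable, and $u$ is smooth outside the rank deficient $F$, an algebraic set of codimension at least two.

Apply (20) to an entry $u$ of $P-I$ and to its square. This gives $\mathbb Eu^2\le C/\nu$ and $\mathbb Eu^4\le C/\nu^2+C(\mathbb Eu^4)^{1/2}/\nu$. Hence $\mathbb Eu^4\le C/\nu^2$, and by the Cauchy–Schwarz inequality
$$\mathbb E\big[\|P\|^3\|P_j-I\|_F^2\big]\le Cn^2/\nu .$$
The gradient $\nabla_PQ$ is block diagonal, with $j$th block
$$S_j(P_j-I)+(P_j-I)S_j-\nu^{-1}\big[S_jP_j+P_jS_j+S_j\operatorname{tr}P_j+I\operatorname{tr}(S_jP_j)\big].$$
This block has Frobenius norm at most $\|S_j\|\big(2\|P_j-I\|_F+4n^{3/2}\|P\|/\nu\big)$. Since $r\ge n$, we have $\mathbb E\|S_j\|^2\le C$. Applying (20) to $Q$ conditionally on the $G_j$, and using $n\le\nu$, gives
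$$\mathbb EQ^2\le\frac{Cq}\nu\Big(\frac{n^2}\nu+\frac{n^3}{\nu^2}\Big)\le\frac{Cqn^2}{m^2}.$$
Substitution in (19) completes the proof. □

## References

Arratia, R., Barbour, A. D. and Tavaré, S. (2003). *Logarithmic Combinatorial Structures: A Probabilistic Approach*. European Mathematical Society.

Bentkus, V. and Götze, F. (1996). The Berry–Esseen bound for Student's statistic. *The Annals of Probability* **24** 491–503.

Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* **19** 2359–2388.

Charbonnier, C., Verzelen, N. and Villers, F. (2015). A global homogeneity test for high-dimensional linear regression. *Electronic Journal of Statistics* **9** 318–382.

Chen, L. S., Paul, D., Prentice, R. L. and Wang, P. (2011). A regularized Hotelling's $T^2$ test for pathway analysis in proteomic studies. *Journal of the American Statistical Association* **106** 1345–1360.

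Daskalakis, C., Dikkala, N. and Kamath, G. (2019). Testing Ising models. *IEEE Transactions on Information Theory* **65** 6829–6852.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1** 317–366. North-Holland.

Dette, H. and Dörnemann, N. (2020). Likelihood ratio tests for many groups in high dimensions. *Journal of Multivariate Analysis* **178** 104605.

Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review* **53** 217–288.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kahan, W. (1975). Spectra of nearly Hermitian matrices. *Proceedings of the American Mathematical Society* **48** 11–17.

Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli* **30** 683–711.

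Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Lawrence, N. (2005). Probabilistic non-linear principal component analysis with Gaussian process latent variable models. *Journal of Machine Learning Research* **6** 1783–1816.

Ledoux, M., Nourdin, I. and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. *Geometric and Functional Analysis* **25** 256–306.

Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. *The Annals of Statistics* **40** 908–940.

Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique* **360** 1055–1063.

Schott, J. R. (2007). A test for the equality of covariance matrices when the dimension is large relative to the sample sizes. *Computational Statistics & Data Analysis* **51** 6535–6542.

Shu, H. and Zhu, T. (2026). High-dimensional two-sample covariance testing with null-preserving transformations. arXiv:2610.11249.

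van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *The Annals of Statistics* **42** 1166–1202.

Waldorp, L. (n.d.). Testing for graph differences using the desparsified lasso in high-dimensional data. Manuscript, University of Amsterdam.

Xia, Y., Cai, T. and Cai, T. T. (2015). Testing differential networks with applications to the detection of gene-gene interactions. *Biometrika* **102** 247–266.

Zhang, M., He, Y., Zhou, C. and Zhang, X. (2018). High-dimensional two-sample precision matrices test: An adaptive approach through multiplier bootstrap. arXiv:1810.08880.
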